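\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathcal{P}(\R)}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UI}{\mathcal{UI}}
\newcommand{\cc}{\mathbf{c}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Free Subordination, Infinite Divisibility and\\ Factors of Free Stable Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arizmendi and Hasebe showed that free subordination by a sufficiently wide Cauchy distribution turns any law $\mu$ of finite variance into a freely infinitely divisible law. We replace finite variance by the condition $\mu([x,x+1])=O(x^{-2})$. We also prove a lower bound for the required width, which shows that this condition is necessary unless $\mu$ has a positive real analytic density on arbitrarily long intervals. In particular it is necessary and sufficient for discrete laws. Our arguments give a converse to the subordination theorem, at the optimal cost of a free convolution square, and they determine the factors of free stable laws: for $0<\alpha<2$, an arbitrary law $\mu$ is a free convolution factor of some free $\alpha$-stable law if and only if $\mu([x,x+|x|^{1-\alpha}])=O(|x|^{-2\alpha})$ as $|x|\to\infty$.
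\end{abstract}

Mathematics Subject Classification 2020: 46L54, 60E07

Keywords: Free subordination, free infinite divisibility, Cauchy distribution, free stable law, free deconvolution

\tableofcontents

\section{Introduction}

In \cite{AH16}, Arizmendi and Hasebe studied the maps $\A_\sigma$ determined by
\[
\sigma\boxplus\mu=\sigma\rhd\A_\sigma(\mu),\qquad \mu,\sigma\in\PP,
\]
where $\boxplus$ and $\rhd$ are free and monotone convolution. The existence of $\A_\sigma(\mu)$ is the subordination theorem \cite{V93,Bi98,BB07}, and this measure was investigated earlier in \cite{L07,N09}. If $\sigma$ is the Cauchy distribution $\cc_{a,b}$ with location $a$ and scale $b\geq0$, the map is written $\A_{a,b}$. In terms of reciprocal Cauchy transforms it is given by
\begin{equation}\label{explicit}
F_{\A_{a,b}(\mu)}(z)=F_\mu(z-a+ib)+a-ib.
\end{equation}
Theorem 6.4 of \cite{AH16}, which rests on a lemma of Maassen \cite{M92}, states that if $\mu$ has finite variance $s^2$ and $b\geq 2s$, then $\A_{a,b}(\mu)$ is freely infinitely divisible (FID), and even belongs to the subclass $\UI$ of \cite{AH13}. The symmetric Bernoulli law shows that the constant $2$ is sharp \cite[Example 6.6]{AH16}.

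We determine how far the assumption of finite variance can be relaxed. Put
\[
b_*(\mu)=\inf\{b\geq0:\A_{0,b}(\mu)\text{ is FID}\},\qquad
\beta(\mu)=\inf_{y>0}\,\sup_{x\in\R}\,\Im F_\mu(x+iy),
\]
with $\inf\emptyset=\infty$. Let $L(\mu)\in[0,\infty]$ be the supremum of the lengths of the open intervals on which $\mu$ is absolutely continuous with a strictly positive real analytic density. If there is no such interval, for instance if $\mu$ is singular, then $L(\mu)=0$.

\begin{theorem}\label{main1}
Let $\mu\in\PP$.
\begin{enumerate}[\rm(1)]
\item If $b\geq\beta(\mu)$, then $\A_{a,b}(\mu)\in\UI$. In particular $b_*(\mu)\leq\beta(\mu)$.
\item There is an absolute constant $C$ such that
\[
\beta(\mu)\leq C\bigl(b_*(\mu)+L(\mu)\bigr).
\]
If $L(\mu)=0$, then $b_*(\mu)\geq\beta(\mu)/2$.
\item If $\mu$ has variance $s^2$, then $\beta(\mu)\leq2s$. In general, $\beta(\mu)<\infty$ if and only if
\begin{equation}\label{tail1}
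\mu([x,x+1])=O(x^{-2}),\qquad |x|\to\infty.
\end{equation}
\end{enumerate}
\end{theorem}

Condition (\ref{tail1}) does not even imply a finite mean. The term $L(\mu)$ in the lower bound cannot be omitted: a free stable law of index less than $1$ has $b_*=0$ and violates (\ref{tail1}). When $L(\mu)$ is finite we obtain a dichotomy.

\begin{corollary}\label{cor1}
Suppose that $L(\mu)<\infty$. If (\ref{tail1}) holds, then $\A_{a,b}(\mu)\in\UI$ for all large $b$. If it fails, then none of the measures $\A_{a,b}(\mu)$ is FID, and none is even of the form $\nu^{\boxplus t}$ with $\nu\in\PP$ and $t>1$.
\end{corollary}

For example, the second alternative holds for $\mu=\frac94\sum_{k\geq1}k4^{-k}\delta_{2^k}$, which has finite moments of all orders in $(0,2)$.

There is also a criterion for arbitrary $\sigma$. We call $\mu$ a \emph{free factor} of $\sigma$ if $\sigma=\mu\boxplus\nu$ for some $\nu\in\PP$, and a \emph{monotone factor} of $\sigma$ if $\sigma=\mu\rhd\lambda$ for some $\lambda\in\PP$. One has
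\begin{equation}\label{chain}
\mu\text{ is a free factor of }\sigma\ \Longrightarrow\ \mu\text{ is a monotone factor of }\sigma\ \Longrightarrow\ \A_\sigma(\mu)\text{ is FID}.
\end{equation}
The first implication is the subordination theorem, and the second is immediate from the identities in \cite{N09,AH16}. Both have partial converses.

\begin{theorem}\label{main2}
Let $\mu,\sigma\in\PP$.
\begin{enumerate}[\rm(1)]
\item If $L(\mu)=0$, then $\A_\sigma(\mu)$ is FID if and only if $\mu$ is a monotone factor of $\sigma$.
\item If $\mu$ is a monotone factor of $\sigma$, then it is a free factor of $\sigma^{\boxplus2}$.
\item For each $t_0\in(1,2)$, one can choose $\sigma$ and a monotone factor $\mu$ of $\sigma$ so that $\mu$ is a free factor of $\sigma^{\boxplus t}$ for no $t\in[1,t_0]$.
\end{enumerate}
\end{theorem}

Next we replace the Cauchy laws by other free convolution semigroups. An FID law is said to have \emph{regular tails} if, for some $R,K\geq1$, its free L\'evy measure has a density $r(x)/x^2$ on $\{|x|\geq R\}$, where $0\leq r<\infty$ and
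\begin{equation}\label{regular}
r(x')\leq Kr(x)\qquad\text{whenever } |x|,|x'|\geq R,\quad \tfrac12\leq x'/x\leq2.
\end{equation}
On each of the half-lines $\pm x\geq R$, the function $r$ is then either identically zero or everywhere positive.

\begin{theorem}\label{main3}
Let $\sigma$ be an FID law with regular tails which is not a point mass. For $\mu\in\PP$ the following are equivalent.
\begin{enumerate}[\rm(a)]
\item At each of the ends $\pm\infty$ where $r$ is positive, we have
\[
\mu([x,x+r(x)])=O\bigl(r(x)^2/x^2\bigr),
\]
and $\mu$ vanishes near each end where $r$ is zero.
\item $\mu$ is a monotone factor of $\sigma^{\boxplus t}$ for some $t>0$.
\item $\mu$ is a free factor of $\sigma^{\boxplus t}$ for some $t>0$.
\item For every $\mu'\in\PP$ having a bounded density with respect to $\mu$, there is $t>0$ such that $\A_{\sigma^{\boxplus t}}(\mu')$ is FID.
\end{enumerate}
If $L(\mu)=0$, they are also equivalent to $\A_{\sigma^{\boxplus t}}(\mu)$ being FID for some $t>0$.
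\end{theorem}

For $\sigma=\cc_{0,1}$ we have $r=1/\pi$, and (a) is (\ref{tail1}). By (d), condition (\ref{tail1}) is therefore the weakest sufficient condition for $b_*(\mu)<\infty$ which is inherited by the probability measures $\mu'\leq\text{const}\cdot\mu$. This statement involves no restriction on $L(\mu)$, and neither does the next one.

\begin{corollary}\label{cor2}
Let $0<\alpha<2$. A measure $\mu\in\PP$ is a free factor of some free $\alpha$-stable law if and only if
\begin{equation}\label{tailalpha}
\mu\bigl([x,x+|x|^{1-\alpha}]\bigr)=O(|x|^{-2\alpha}),\qquad|x|\to\infty.
\end{equation}
It is a free factor of some Cauchy distribution if and only if (\ref{tail1}) holds.
\end{corollary}

The study of such factors began with the failure of Cram\'er's theorem, found by Bercovici and Voiculescu \cite{BV95}. Their perturbation theorem implies that every compactly supported law is a free factor of a semicircle law; see \cite{BG05} for the free Poisson case. For the Cauchy distribution, the closest result we know is due to Arizmendi, Tarrago and Vargas \cite[Theorem 1.3]{ATV20}. It implies that a law of variance $s^2$ is a free factor of $\cc_{0,2\sqrt2s}$. Explicit factorizations of Cauchy laws are given in \cite[Section 4.1]{HMSU}. Corollary \ref{cor2} does not improve the constant $2\sqrt2$, but it identifies all laws for which such a deconvolution is possible.

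After the preliminaries in Section \ref{sec2}, we prove Theorem \ref{main2} in Section \ref{sec3}. Section \ref{sec4} contains Theorem \ref{main3} and its application to free and monotone stable laws. In Section \ref{sec5} we prove Theorem \ref{main1} and Corollary \ref{cor1}. There we also find all $\sigma$ which can take the place of the Cauchy distribution in making every law of variance at most $s^2$ FID.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
\begin{enumerate}[\rm(1)]
\item $\PP$ stands for the Borel probability measures on $\R$.
\item $\C_s=\{z:\Im z>s\}$ and $\C^+=\C_0$. A \emph{truncated cone} is a set $\{z\in\C_M:|\Re z|<k\Im z\}$ with $k,M>0$.
\item $\cc_b=\cc_{0,b}$, with $\cc_0=\delta_0$.
\item For a positive measure $m$ on $\R$ with $\int(1+x^2)^{-1}m(dx)<\infty$, we put
\[
I_m(z)=\int_\R\frac{m(dx)}{|z-x|^2},\qquad z\in\C^+.
\]
\end{enumerate}
The function $I_m(x+iy)$ is nonincreasing in $y$, and $I_m(z)\to0$ as $z\to\infty$ nontangentially. Clearly
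\begin{equation}\label{mass}
m([x-y,x+y])\leq2y^2I_m(x+iy).
\end{equation}

\subsection{Pick functions}
Let $\NN$ be the class of analytic maps $E:\C^+\to\C^+\cup\R$ with $E(iy)=o(y)$ as $y\to\infty$. These are the functions
\[
E(z)=\gamma+\int_\R\Bigl(\frac1{x-z}-\frac{x}{1+x^2}\Bigr)m(dx),
\]
with $\gamma\in\R$ and $m$ as above. We call $m$ the measure of $E$. A direct computation and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\Im E(z)=I_m(z)\Im z,\qquad |E(z)-E(z')|\leq|z-z'|\sqrt{I_m(z)I_m(z')}.
\end{equation}
We will use two consequences.
\begin{enumerate}
\item[(N1)] Let $I_m$ be bounded on $V\subset\C^+$. Then $E$ is bounded on bounded subsets of $V$, and $E(z)=o(|z|)$ as $z\to\infty$ in $V$. To see this, take $z'=i(1+|z|)$ in (\ref{CS}).
\item[(N2)] If $\Im E\leq M$ on a line $\Im z=y>0$, then $\Im E\leq M$ on $\C_y$. Indeed, $\Im E$ is the Poisson integral of $\pi m$, and the Poisson kernels form a convolution semigroup.
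\end{enumerate}

\subsection{Additive convolutions}
For $\mu\in\PP$ let $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$, $F_\mu=1/G_\mu$ and $E_\mu(z)=F_\mu(z)-z$. The maps $F_\mu$ are exactly the analytic self-maps $F$ of $\C^+$ with $F(iy)/iy\to1$, and $E_\mu\in\NN$ \cite{BV93}. We denote the measure of $E_\mu$ by $\tau_\mu$. If $\mu$ has variance $s^2$, then $\tau_\mu(\R)=s^2$ \cite{M92}. Taking the imaginary part of $G_\mu=1/F_\mu$ gives
\begin{equation}\label{Imu}
I_\mu(z)=\frac{\Im F_\mu(z)}{|F_\mu(z)|^2\Im z}=|G_\mu(z)|^2\bigl(1+I_{\tau_\mu}(z)\bigr).
\end{equation}

The inverse $F_\mu^{-1}$, with $F_\mu^{-1}(z)\sim z$, and the Voiculescu transform $\phi_\mu(z)=F_\mu^{-1}(z)-z$ are defined on truncated cones of any aperture, provided $M$ is large \cite{BV93}. The operations used in this paper are characterized by
\[
\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu,\qquad \phi_{\mu^{\boxplus t}}=t\phi_\mu,\qquad F_{\mu\rhd\nu}=F_\mu\circ F_\nu,\qquad E_{\mu^{\uplus u}}=uE_\mu,
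\]
for $u>0$ and $t\geq1$ (any $t>0$ if $\mu$ is FID), and by
\begin{equation}\label{phiA}
\phi_{\A_\sigma(\mu)}=\phi_\mu\circ F_\sigma;
\end{equation}
see \cite[Sections 2.2 and 4.1]{AH16}. Identities between Voiculescu transforms are understood on a suitable truncated cone. Note that $F_{\cc_b}(z)=z+ib$.

We also need the following standard fact. One direction is Stieltjes inversion, and the other follows by deforming the path of integration in $G_\mu$.
\begin{enumerate}
\item[(A)] $\mu$ has a strictly positive real analytic density on an open interval $J$ if and only if $F_\mu$ continues analytically through $J$ with $\Im F_\mu>0$ on $J$.
\end{enumerate}

\subsection{Free infinite divisibility}
By \cite[Theorem 5.10]{BV93}, a law $\kappa$ is FID if and only if $-\phi_\kappa$ extends to a member of $\NN$, and every member of $\NN$ arises in this way. Let $\rho_\kappa$ be the measure of $-\phi_\kappa$. It is zero only when $\kappa$ is a point mass, and the free L\'evy measure of $\kappa$ is $x^{-2}\rho_\kappa(dx)$ on $\R\setminus\{0\}$. The set
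\[
\Omega_\kappa=\{w\in\C^+:\Im(w+\phi_\kappa(w))>0\}=\{w\in\C^+:I_{\rho_\kappa}(w)<1\}
\]
is connected, since it contains a truncated cone and the upward vertical ray from each of its points. The identity theorem then gives the known fact \cite{BV93,BB05} that
\begin{equation}\label{conformal}
F_\kappa:\C^+\to\Omega_\kappa\text{ is a conformal bijection with inverse } w\mapsto w+\phi_\kappa(w).
\end{equation}

The class $\UI$ consists of those $\kappa$ for which $F_\kappa^{-1}$ has a univalent extension to $\C^+$. Its members are FID \cite{AH13}. For $0<\alpha<2$, the free $\alpha$-stable laws are the FID laws with $\rho_\kappa(dx)=c_\pm|x|^{1-\alpha}dx$ on $\pm x\geq0$, where $c_\pm\geq0$ and $c_++c_->0$ \cite{BP99}.

\section{The main results: Arbitrary subordination}\label{sec3}

\subsection{Proof of Theorem \ref{main2}(1)}
If $\sigma=\mu\rhd\lambda$, then (\ref{phiA}) gives $-\phi_{\A_\sigma(\mu)}=E_\mu\circ F_\lambda\in\NN$. This proves the second implication in (\ref{chain}), for every $\mu$.

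For the converse we use the mechanism by which subordination functions produce analytic densities in \cite{Bi97,BB05}. Suppose that $L(\mu)=0$ and that $\kappa=\A_\sigma(\mu)$ is FID. The function
\[
\omega=F_\sigma+\phi_\kappa
\]
is analytic on $\C^+$, and it equals $F_\mu^{-1}\circ F_\sigma$ on a truncated cone $\Gamma$. In particular $\omega(iy)/iy\to1$. Let $U$ be the component of $\{z\in\C^+:\Im\omega(z)>0\}$ which contains $\Gamma$. Then $F_\mu\circ\omega=F_\sigma$ on $U$. It suffices to show that $U=\C^+$, for then $\omega=F_\lambda$ with $\lambda\in\PP$.

Suppose that $U\neq\C^+$, and let $Z$ be the discrete set of zeros of $\omega'$. If $\partial U\cap\C^+$ were contained in $Z$, then $U$ would contain the connected set $\C^+\setminus Z$. This would give $\Im\omega\geq0$ on $\C^+$, hence $\Im\omega>0$ by the open mapping theorem, and so $U=\C^+$. Thus there is $z_0\in\partial U\cap\C^+$ with $\omega'(z_0)\neq0$.

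The point $\omega(z_0)$ is real. Let $g:B\to\C^+$ be the local inverse of $\omega$ at $z_0$, defined on a small disc $B$ centered at $\omega(z_0)$. The set $g(B\cap\C^+)$ is connected, lies in $\{\Im\omega>0\}$ and meets $U$, so it is contained in $U$. Therefore
\[
F_\mu=F_\sigma\circ g\qquad\text{on }B\cap\C^+.
\]
The right side is analytic on all of $B$ and takes values in $\C^+$. By (A) we get $L(\mu)>0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{main2}(2), (3)}
Let $\sigma=\mu\rhd\lambda$. Let $\kappa$ be the FID law with $\phi_\kappa=-E_\lambda$, that is, the image of $\lambda$ under the Boolean-to-free Bercovici--Pata bijection. Then $F_\kappa^{-1}(z)=2z-F_\lambda(z)$. For $\nu=\sigma\rhd\kappa$ we obtain, on a truncated cone,
\[
F_\nu^{-1}=F_\kappa^{-1}\circ F_\sigma^{-1}=2F_\sigma^{-1}-F_\lambda\circ F_\sigma^{-1}=2F_\sigma^{-1}-F_\mu^{-1}.
\]
Hence $\phi_\mu+\phi_\nu=2\phi_\sigma$, which proves (2).

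For (3), let $\mu$ and $\lambda$ be the symmetric Bernoulli laws with variances $v\in(0,1)$ and $1-v$, and let $\sigma=\mu\rhd\lambda$. Then
\[
F_\sigma(z)=z-z^{-1}-v(1-v)z^{-3}+O(z^{-5}).
\]
The second and fourth free cumulants are $1$ and $v(1-v)-1$ for $\sigma$, and $v$ and $-v^2$ for $\mu$. Suppose that $\sigma^{\boxplus t}=\mu\boxplus\nu$. Then $\phi_\nu=t\phi_\sigma-\phi_\mu$ is analytic at infinity with real coefficients, so $\nu$ has compact support. It is centered, and its moments satisfy
\[
0\leq m_4(\nu)-m_2(\nu)^2=t\bigl(v(1-v)-1\bigr)+v^2+(t-v)^2=:P_v(t).
\]
Now $P_v$ is convex, $P_v(1)=v^2-v<0$, and $P_v(t_0)\to(t_0-1)(t_0-2)<0$ as $v\to1$. So $P_v<0$ on $[1,t_0]$ when $v$ is close to $1$. \qed

\section{The main results: Free convolution semigroups}\label{sec4}

In the first two subsections $\sigma$ is as in Theorem \ref{main3}. We write $\rho=\rho_\sigma$ and
\[
\Omega_t=\{w\in\C^+:I_\rho(w)<1/t\}=F_{\sigma^{\boxplus t}}(\C^+).
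\]
The measure $\rho$ has density $r$ on $\{|x|\geq R\}$, and we set $r=0$ on $(-R,R)$. By (\ref{regular}), $r$ is locally bounded and $r(x)/|x|\leq2K\int_{|u|\geq|x|}u^{-2}\rho(du)$ for $|x|\geq R$. Consequently
\begin{equation}\label{small}
r(\Re z)=o(|z|),\qquad|z|\to\infty.
\end{equation}

\subsection{Two lemmas}
We call a sequence $(z_n)$ in $\C^+$ \emph{remote} if
\[
|z_n|\to\infty\qquad\text{and}\qquad r(\Re z_n)/\Im z_n\to0.
\]
A positive measure $m$ with $\int(1+x^2)^{-1}m(dx)<\infty$ is called \emph{$r$-bounded} if $m([x,x+r(x)])=O(r(x)^2)$ at each end where $r$ is positive, and $m$ vanishes near each end where $r$ is zero. By (\ref{regular}) and (\ref{small}), $\rho$ is $r$-bounded, and condition (a) of Theorem \ref{main3} says that $x^2\mu(dx)$ is $r$-bounded.

\begin{lemma}\label{remote}
\begin{enumerate}[\rm(1)]
\item If $m$ is $r$-bounded and $(z_n)$ is remote, then $I_m(z_n)\to0$.
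\item A sequence $(w_n)$ is remote if and only if $I_\rho(w_n)\to0$.
\item If $(w_n)$ is remote, and $|z_n-w_n|\leq|w_n|/2$ and $\Im z_n\geq\Im w_n/2$ for large $n$, then $(z_n)$ is remote.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $n$, which is taken to be large.

(1) Write $z=\xi+iy$ and $J=\{x\in\R:|x-z|<|z|/4\}$. For $x\notin J$ we have $|x|\leq5|x-z|$, so $(1+x^2)/|z-x|^2\leq41$ once $|z|\geq1$. By dominated convergence, the contribution of $\R\setminus J$ to $I_m(z)$ tends to zero.

If $J\neq\emptyset$, then $|\xi|\geq3|z|/4$, and $2/3\leq x/\xi\leq4/3$ on $\overline J$. If $r(\xi)=0$, then $m(J)=0$. Otherwise put $d=r(\xi)/K$, so that $d\leq r(x)\leq K^2d$ on $\overline J$. Every subinterval of $J$ of length at most $d$ then has mass at most $C_1d^2$, with $C_1$ independent of $n$. Cutting $J$ at the points $\xi+kd$, $k\in\mathbb Z$, we find
\[
\int_J\frac{m(dx)}{|z-x|^2}\leq2C_1\sum_{k\geq0}\frac{d^2}{k^2d^2+y^2}\leq2C_1\Bigl(\frac{d^2}{y^2}+\frac{\pi d}{2y}\Bigr)\longrightarrow0.
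\]

(2) One direction is a case of (1). Suppose that $I_\rho(w)\to0$. Since $\rho\neq0$ and $I_\rho(w)\geq\int(|w|+|x|)^{-2}\rho(dx)$, we have $|w|\to\infty$. Write $w=\xi+iy$. If $y\geq|\xi|$, then $r(\xi)/y\leq2r(\xi)/|w|$, which tends to zero by (\ref{small}). If $y<|\xi|$, the interval between $\xi$ and $\xi+y\operatorname{sgn}\xi$ has $\rho$-mass at least $yr(\xi)/K$. In this case (\ref{mass}) gives $r(\xi)/y\leq2KI_\rho(w)$.

(3) Clearly $|z|\to\infty$. If $\Im w\geq|w|/4$, then $\Im z\geq|z|/12$, and (\ref{small}) applies. Otherwise $|\Re w|\geq3|w|/4$ and $1/3\leq\Re z/\Re w\leq5/3$. Two applications of (\ref{regular}) give $r(\Re z)/\Im z\leq2K^2r(\Re w)/\Im w$.
\end{proof}

The second lemma inverts $F_\lambda$ by solving a fixed point equation, in the spirit of \cite{BB07,ATV20}. For $w\in\C^+$ consider the compact convex set
\[
Q_w=\{z:|z-w|\leq|w|/2,\ \ \Im w/2\leq\Im z\leq\Im w\}.
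\]

\begin{lemma}\label{inversion}
Let $\lambda\in\PP$, and suppose that $I_{\tau_\lambda}(z_n)\to0$ for every remote sequence $(z_n)$. Then there are $T>0$ and an analytic map $H:\Omega_T\to\C^+$ such that $H(w)\in Q_w$ and $F_\lambda(H(w))=w$ for all $w\in\Omega_T$.
\end{lemma}

\begin{proof}
By (N1), $E_\lambda(z_n)/z_n\to0$ along every remote sequence. If $w_n\in\Omega_n$ and $z_n\in Q_{w_n}$, then $(z_n)$ is remote by Lemma \ref{remote}(2), (3). It follows that there is $T$ with
\[
I_{\tau_\lambda}(z)\leq\tfrac12,\qquad|E_\lambda(z)|\leq\tfrac13|z|\qquad\text{for all }w\in\Omega_T,\ z\in Q_w.
\]
For such $w$ and $z$ we have $|E_\lambda(z)|\leq|w|/2$ and $0\leq\Im E_\lambda(z)\leq\Im w/2$. Hence $z\mapsto w-E_\lambda(z)$ maps $Q_w$ into itself, and it is $\frac12$-Lipschitz there by (\ref{CS}). Let $H(w)$ be its fixed point. The iterates starting from $z=w$ are analytic in $w$ and converge locally uniformly on $\Omega_T$, so $H$ is analytic.
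\end{proof}

\subsection{Proof of Theorem \ref{main3}}
The equivalence of (b) and (c) follows from (\ref{chain}) and Theorem \ref{main2}(2).

\medskip
(a)$\Rightarrow$(b). Put $m(dx)=x^2\mu(dx)$ and $f_z(x)=z/(z-x)$. By Lemma \ref{remote}(1),
\[
\|f_z-1\|_{L^2(\mu)}^2=I_m(z)\longrightarrow0
\]
along every remote sequence. Therefore $zG_\mu(z)=\int f_z\,d\mu\to1$ and $|z|^2I_\mu(z)=\int|f_z|^2d\mu\to1$. Formula (\ref{Imu}) now gives $I_{\tau_\mu}(z)\to0$.

Apply Lemma \ref{inversion} to $\mu$ and put $\omega=H\circ F_{\sigma^{\boxplus T}}$. This is an analytic self-map of $\C^+$ with $F_\mu\circ\omega=F_{\sigma^{\boxplus T}}$. Since $H(w)\in Q_w$, the point $\omega(iy)$ tends to infinity nontangentially, and so $\omega(iy)\sim F_\mu(\omega(iy))\sim iy$. Thus $\omega$ is a reciprocal Cauchy transform, and (b) holds.

\medskip
(b)$\Rightarrow$(a). Let $F:=F_{\sigma^{\boxplus t}}=F_\mu\circ F_\lambda$. We claim that every remote sequence $(z_n)$ satisfies
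\begin{equation}\label{claim}
F(z_n)/z_n\to1,\qquad\Im F(z_n)/\Im z_n\to1.
\end{equation}
Indeed, $w_n=F(z_n)$ lies in $\Omega_t$, and $z_n=w_n+t\phi_\sigma(w_n)$. By (N1) with $V=\Omega_t$, we get first $|w_n|\to\infty$ and then $z_n/w_n\to1$. As $\Im w_n\geq\Im z_n$, Lemma \ref{remote}(3) shows that $(w_n)$ is remote. Hence $\Im z_n/\Im w_n=1-tI_\rho(w_n)\to1$, as claimed.

Since $\Im z\leq\Im F_\lambda(z)\leq\Im F(z)$, it follows from (\ref{claim}) that $I_{\tau_\lambda}\to0$ along remote sequences. Let $T$ and $H$ be given by Lemma \ref{inversion} for $\lambda$. If $(\zeta_n)$ is remote, then $\zeta_n\in\Omega_T$ for large $n$. The points $z_n=H(\zeta_n)\in Q_{\zeta_n}$ form a remote sequence, and $F_\mu(\zeta_n)=F(z_n)$. By (\ref{Imu}) and (\ref{claim}),
\[
I_\mu(\zeta_n)=\frac{\Im F(z_n)}{|F(z_n)|^2\Im\zeta_n}=(1+o(1))\frac{\Im z_n}{|z_n|^2\Im\zeta_n}\leq\frac{4+o(1)}{|\zeta_n|^2}.
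\]
Consequently there is $M\geq1$ such that $I_\mu(x+ih)\leq5/x^2$ whenever $|x|\geq M$, $h>0$ and $h\geq Mr(x)$. Otherwise, counterexamples for $M=1,2,\dots$ would form a remote sequence. For these $x$ and $h$, inequality (\ref{mass}) gives
\[
\mu([x-h,x+h])\leq10h^2/x^2.
\]
At an end where $r$ is positive, take $h=Mr(x)$. Near an end where $r$ is zero, every $h>0$ is allowed. Covering a compact interval there by $O(1/h)$ intervals of length $2h$ and letting $h\to0$, we see that it has no mass. This proves (a).

\medskip
The last assertion of the theorem now follows from Theorem \ref{main2}(1). Condition (a) passes from $\mu$ to every $\mu'$ as in (d), so (a) implies (d) by (b) and (\ref{chain}).

\medskip
(d)$\Rightarrow$(a). Choose a Borel set $A\subset\R$ such that both $A$ and $\R\setminus A$ meet every open interval in a set of positive Lebesgue measure. Neither $\mu|_A$ nor $\mu|_{\R\setminus A}$ can have a strictly positive density on an interval. So each of them is either zero, or a multiple of a probability measure $\mu'$ as in (d) with $L(\mu')=0$. By the last assertion of the theorem these measures $\mu'$ satisfy (a), and hence so does $\mu$. \qed

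\subsection{Proof of Corollary \ref{cor2}}
A free $\alpha$-stable law has regular tails with $r(x)=c_\pm|x|^{1-\alpha}$, and its free convolution powers are again free $\alpha$-stable. Condition (\ref{tailalpha}) does not change if the length $|x|^{1-\alpha}$ is multiplied by a positive constant, because an interval of either kind is covered by a bounded number of nearby intervals of the other kind. Thus (a) always implies (\ref{tailalpha}), and it is equivalent to (\ref{tailalpha}) when $c_+,c_->0$. The first assertion follows from Theorem \ref{main3}. For the second, take $\sigma=\cc_1$, for which $r=1/\pi$ and $\sigma^{\boxplus t}=\cc_t$. A translation of $\cc_t$ can be absorbed in the other factor. \qed

\subsection{Examples}

\begin{example}\label{weaktail}
The estimate $\mu(\{|x|>u\})=O(u^{-2\alpha})$ implies (\ref{tailalpha}), and no weaker bound on this tail function does. Indeed, let $g>0$ be nonincreasing with $\limsup_{u\to\infty}u^{2\alpha}g(u)=\infty$. Choose $u_k\uparrow\infty$ with $u_k^{2\alpha}\min\{g(u_k),1\}\geq4^k$. Put the mass $2^ku_k^{-2\alpha}$ at $u_k$ for $k\geq1$, and the remaining mass at $0$. The resulting discrete law satisfies $\mu(\{|x|>u\})\leq g(u)$ for all $u>0$, but not (\ref{tailalpha}).
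\end{example}

\begin{example}
Let $\mu=\zeta(p)^{-1}\sum_{n\geq1}n^{-p}\delta_n$ with $p>1$. Then (\ref{tailalpha}) holds exactly when $p\geq\max\{1+\alpha,2\alpha\}$. In particular, $\A_{0,b}(\mu)$ is FID for some $b$ if and only if $p\geq2$, whereas finite variance requires $p>3$.
\end{example}

\begin{example}
The composition semigroups $\A_{\nu_t}$ of \cite{AH16} come from $\rhd$-convolution semigroups $\{\nu_t\}$. Take the symmetric monotone $\alpha$-stable laws, given by $F_{\nu_t}(z)=i((-iz)^\alpha+t)^{1/\alpha}$ with $0<\alpha<2$. Let $\sigma$ be the symmetric free stable law with $\phi_\sigma(w)=-i(-iw)^{1-\alpha}$. If $\theta\in(0,\pi/2]$ denotes the angle between $w$ and the real axis, then
\begin{align*}
F_{\nu_t}(\C^+)&=\{w\in\C^+:|w|^\alpha\sin(\alpha\theta)>t\sin(\alpha\pi/2)\},\\
F_{\sigma^{\boxplus t}}(\C^+)&=\{w\in\C^+:|w|^\alpha\sin\theta>t\cos((1-\alpha)(\pi/2-\theta))\}.
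\end{align*}
The two sines on the left are comparable, and the cosine lies in $[\sin(\alpha\pi/2),1]$. So there is $C_\alpha$ such that each of these domains, at time $t$, contains the other at time $C_\alpha t$. Both transforms are univalent. Hence $\nu_t$ is a monotone factor of $\sigma^{\boxplus C_\alpha t}$, and $\sigma^{\boxplus t}$ is a monotone factor of $\nu_{C_\alpha t}$. By Theorems \ref{main2} and \ref{main3}, condition (\ref{tailalpha}) implies that $\A_{\nu_t}(\mu)$ is FID for large $t$, and the converse holds if $L(\mu)=0$.
\end{example}

\section{The main results: Cauchy case}\label{sec5}

\subsection{Proof of Theorem \ref{main1}(1), (3)}

\begin{lemma}\label{cauchyfactor}
If $b\geq\beta(\mu)$, then $\mu$ is a monotone factor of $\cc_b$ and $\A_{a,b}(\mu)\in\UI$. Conversely, if $\mu$ is a monotone factor of $\cc_b$, then $\beta(\mu)\leq2b$.
\end{lemma}

\begin{proof}
Let $M>\beta(\mu)$, and choose $y>0$ such that $\Im F_\mu\leq M$ on the line $\Im z=y$. By (N2), the function $i(M-y)-E_\mu(z+iy)$ belongs to $\NN$, so it equals $-\phi_\kappa(z)$ for an FID law $\kappa$. Then $w+\phi_\kappa(w)=F_\mu(w+iy)-iM$, and (\ref{conformal}) gives
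\[
F_\mu\bigl(F_\kappa(z)+iy\bigr)=z+iM,\qquad z\in\C^+.
\]
Thus $w\mapsto F_\kappa(w-iM)+iy$ extends $F_\mu^{-1}$ to $\C_M$. Letting $M$ decrease, we obtain an extension $H:\C_{\beta(\mu)}\to\C^+$ with $F_\mu(H(w))=w$. In particular $H$ is univalent. If $b\geq\beta(\mu)$, then $H(z+ib)=F_\lambda(z)$ for some $\lambda\in\PP$, and $\cc_b=\mu\rhd\lambda$. By (\ref{explicit}), the map $H(z-a+ib)+a-ib$ is a univalent extension of $F_{\A_{a,b}(\mu)}^{-1}$ to $\C^+$.

Conversely, suppose that $F_\mu(F_\lambda(z))=z+ib$. Then $\Im F_\lambda(z)\leq\Im z+b$, so $\beta(\lambda)\leq b$. By the first part, applied to $\lambda$, every $\zeta\in\C_b$ is of the form $F_\lambda(z)$. Hence $\Im F_\mu(\zeta)=\Im z+b\leq\Im\zeta+b$ on $\C_b$, and $\beta(\mu)\leq2b$.
\end{proof}

This proves Theorem \ref{main1}(1). It also shows that $\beta(\mu)<\infty$ if and only if $\mu$ is a monotone factor of some $\cc_b$, which by Theorem \ref{main3} is equivalent to (\ref{tail1}). If $\mu$ has variance $s^2$, then $\Im F_\mu(x+iy)\leq y+s^2/y$ by (\ref{CS}), so $\beta(\mu)\leq2s$. This proves (3). \qed

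\subsection{Proof of Theorem \ref{main1}(2)}
Let $b\geq0$ be such that $\kappa=\A_{0,b}(\mu)$ is FID. If $L(\mu)=0$, then Theorem \ref{main2}(1) and Lemma \ref{cauchyfactor} give $\beta(\mu)\leq2b$.

For the general inequality, put $\rho=\rho_\kappa$, $\Phi(w)=w+\phi_\kappa(w)$ and
\[
S=\{w\in\C^+:I_\rho(w)\geq1\},\qquad h=\sup_{w\in S}\Im w,
\]
with $h=0$ if $S$ is empty. We will bound $\beta(\mu)$ in terms of $h$, and then show that a high point of $S$ produces a long interval of analyticity.

\medskip\noindent
\emph{Step 1: $\beta(\mu)\leq b+h$.} We may assume $h<\infty$. Let $h'>h$. On the line $\Im w=h'$ we have $-\Im\phi_\kappa=h'I_\rho\leq h'$, and by (N2) the bound $-\Im\phi_\kappa\leq h'$ persists on $\C_{h'}$. For $w=F_\kappa(z)$ we have $\Im w=\Im z-\Im\phi_\kappa(w)$. Thus $\Im w\leq\Im z+h'$, whether or not $w\in\C_{h'}$. Since
\begin{equation}\label{shift}
F_\mu(z+ib)=F_\kappa(z)+ib,\qquad z\in\C^+,
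\end{equation}
we conclude that $\beta(\mu)\leq b+h'$. Now let $h'\downarrow h$.

\medskip\noindent
\emph{Step 2: for every $x_*+iy_*\in S$ there is $w_0=x_0+iy_0$ such that}
\[
y_0\geq y_*,\qquad I_\rho(w_0)=1,\qquad|\Phi'(w_0)|\geq\delta:=\frac1{290}.
\]
The set $S$ need not have a highest point, so we maximize a penalized height. Choose an integer $N\geq3$ with
\begin{equation}\label{far}
\int_{|x-x_*|\geq3Ny_*}\frac{\rho(dx)}{(x-x_*)^2}\leq\frac1{25},
\end{equation}
and put $p(w)=\Im w-|\Re w-x_*|/(3N)$. The set $\{w\in S:p(w)\geq y_*\}$ is nonempty and closed in $\C$. It is bounded because $I_\rho\to0$ nontangentially. So $p$ attains its maximum over $S$ at a point $w_0=x_0+iy_0$. We have $y_0\geq y_*$ and $|x_0-x_*|\leq3Ny_0$. Also $I_\rho(w_0)=1$, since otherwise $w_0$ could be moved upward within $S$.

We split the integral $I_\rho(w_0)$ into three parts. If $|x-x_0|\geq6Ny_0$, then
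\[
3Ny_*\leq|x-x_*|\leq\tfrac32|x-x_0|.
\]
By (\ref{far}), these $x$ contribute at most $9/100$. If $|x-x_0|<6Ny_0$, then $p(x+3iy_0)>p(w_0)$, so $x+3iy_0\notin S$. By (\ref{mass}) this gives $\rho([x-3y_0,x+3y_0])\leq18y_0^2$. Cutting the range $12y_0\leq|x-x_0|\leq6Ny_0$ into intervals of length $6y_0$, we see that it contributes at most
\[
2\sum_{k=2}^{N-1}\frac{18y_0^2}{(6ky_0)^2}\leq\frac{\pi^2}6-1<\frac{65}{100}.
\]
The remaining range $|x-x_0|<12y_0$ therefore contributes at least $1/4$. Using $I_\rho(w_0)=1$ once more,
\[
\Re\Phi'(w_0)=\int_\R\Bigl(\frac1{|w_0-x|^2}-\Re\frac1{(w_0-x)^2}\Bigr)\rho(dx)=\int_\R\frac{2y_0^2}{|w_0-x|^4}\rho(dx)\geq\frac2{145}\cdot\frac14=\delta.
\]

\medskip\noindent
\emph{Step 3: $ch\leq b+L(\mu)$, where $c=\delta^2/64$.} Take $x_*+iy_*$ and $w_0$ as in Step 2. For $|w-w_0|\leq y_0/2$ we have
\[
|\Phi''(w)|\leq2\int_\R\frac{\rho(dx)}{|w-x|^3}\leq16\int_\R\frac{\rho(dx)}{|w_0-x|^3}\leq\frac{16}{y_0}.
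\]
Hence $|\Phi'(w)-\Phi'(w_0)|\leq\delta/2$ on the closure of the disc $D\subset\C^+$ with center $w_0$ and radius $\delta y_0/32$. Let $B$ be the open disc with center $\Phi(w_0)$ and radius $cy_0$. Comparing $\Phi$ with its linear part, Rouch\'e's theorem shows that $\Phi$ takes each value of $B$ exactly once in $D$. Let $g:B\to D$ be the resulting analytic inverse.

The center of $B$ is real, because $I_\rho(w_0)=1$. If $z\in B\cap\C^+$, then $g(z)\in\Omega_\kappa$, and so $g(z)=F_\kappa(z)$ by (\ref{conformal}). By (\ref{shift}) and the identity theorem,
\[
F_\mu(\zeta)=g(\zeta-ib)+ib,\qquad\zeta\in(B+ib)\cap\C^+.
\]
The right side is analytic on $B+ib$ and takes values in $\C^+$. If $cy_0>b$, this disc meets $\R$ in an interval of length at least $2(cy_0-b)$, and (A) gives $L(\mu)\geq2(cy_0-b)$. In either case $cy_*\leq cy_0\leq b+L(\mu)$. Taking the supremum over $S$ completes the step.

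\medskip
Steps 1 and 3 give $\beta(\mu)\leq(1+1/c)(b+L(\mu))$. It remains to take the infimum over $b$. \qed

\subsection{Proof of Corollary \ref{cor1}}
The first assertion is contained in Theorem \ref{main1}. For the second, suppose that $\A_{a,b}(\mu)=\nu^{\boxplus t}$ with $t>1$. We must prove (\ref{tail1}).

Put $u=1-1/t$. The measure $(\nu^{\boxplus t})^{\uplus u}$ is FID, as in \cite{BN08}. Indeed, with $F=F_{\nu^{\boxplus t}}$, its reciprocal Cauchy transform is
\[
\omega(z)=uF(z)+(1-u)z=F(z)+\phi_\nu(F(z))
\]
on a truncated cone. Thus $F_\nu\circ\omega=F$ and $z=\omega(z)-(t-1)E_\nu(\omega(z))$, so its Voiculescu transform is $-(t-1)E_\nu$.

By (\ref{explicit}), $\A_{a,b}$ commutes with Boolean powers. Therefore $\A_{a,b}(\mu^{\uplus u})$ is FID, and by (\ref{phiA}) so is $\A_{0,b}(\mu^{\uplus u})$. Fact (A) gives $L(\mu^{\uplus u})=L(\mu)<\infty$. By Theorem \ref{main1}(2) we get $\beta(\mu^{\uplus u})<\infty$, which means that $u\Im E_\mu$ is bounded on some horizontal line. Hence $\beta(\mu)<\infty$, and (\ref{tail1}) follows. \qed

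\subsection{Other subordinating measures, and an example}

We can now see that the Cauchy distribution is unavoidable in \cite[Theorem 6.4]{AH16}.

\begin{proposition}
Let $s>0$ and $\sigma\in\PP$. Then $\A_\sigma(\mu)$ is FID for every $\mu$ of variance at most $s^2$ if and only if $\cc_{2s}$ is a monotone factor of $\sigma$.
\end{proposition}

\begin{proof}
Every such $\mu$ is a monotone factor of $\cc_{2s}$ by Lemma \ref{cauchyfactor}. Sufficiency follows from (\ref{chain}) and the associativity of $\rhd$.

For necessity, let $p\in\R$ and $0<q\leq s$. The function $F_\mu(z)=z-q^2/(z-p)$ defines a two-point law of variance $q^2$, and
\[
F_\mu(z)-(p+2iq)=\frac{(z-p-iq)^2}{z-p}.
\]
By Theorem \ref{main2}(1), $F_\sigma=F_\mu\circ F_\lambda$ for some $\lambda$. So $F_\sigma'$ vanishes wherever $F_\sigma=p+2iq$. As $p$ and $q$ are arbitrary, $F_\sigma'$ vanishes on the open set $\{\Im F_\sigma<2s\}$, which must then be empty. By the open mapping theorem $F_\sigma-2is$ maps $\C^+$ into itself. It is therefore equal to $F_{\lambda'}$ for some $\lambda'\in\PP$, and $\sigma=\cc_{2s}\rhd\lambda'$.
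\end{proof}

We do not know the best constants in Theorem \ref{main1}(2). The upper bound $b_*\leq\beta$, on the other hand, is attained even by laws without a mean.

\begin{example}
Let $F_\mu(z)=z-\cot z$. Then $\mu$ is discrete, with mass $1/(2+x^2)$ at each real solution of $x=\cot x$, and $\int|x|\,\mu(dx)=\infty$. We have
\[
\Im F_\mu(x+iy)=y+\frac{\sinh2y}{\cosh2y-\cos2x}\leq y+\coth y=-iF_\mu(iy).
\]
The function $y+\coth y$ has its minimum where $\sinh y=1$, so $\beta(\mu)=\sqrt2+\log(1+\sqrt2)$. On the imaginary axis, $F_\mu^{-1}$ inverts the increasing branch of this function. Its derivative thus blows up at $i\beta(\mu)$, and $\phi_\mu$ does not extend analytically to $\C_b$ for any $b<\beta(\mu)$. Together with Theorem \ref{main1}(1), this shows that
\[
\A_{a,b}(\mu)\text{ is FID}\quad\Longleftrightarrow\quad b\geq\sqrt2+\log(1+\sqrt2).
\]
\end{example}

\end{document}
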